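# The limits of equilibrium-based agent evaluation from censored rankings

Claude

*Autonomous unpublished manuscript*

## Abstract

Voters who compare many agents often report only a coarse ranking, such as a winner or a few tiers. NashEval (Ma et al., 2026) learns an equilibrium from such feedback by counting unrevealed comparisons as ties. We determine how far its guarantees can be extended from this censored game to the voters' actual majority game. In our setting, each report comes from a fresh voter in an arbitrary population and splits a menu of $m$ out of $K>m$ agents into $r$ ordered blocks of fixed sizes. For every such format, we determine the best worst-case exploitability attainable with unlimited data, up to a factor of 14. It is zero only for full rankings. For optimally chosen block sizes, it equals
$$\exp\{-(2+o(1))L\},\qquad L=r^2(1/m-1/K),$$
whenever $r=o(m)$ and $L\to\infty$. If $r\le m/8$ and $L$ is bounded, it stays bounded away from zero. Hence, for $K\ge 2m$, the threshold lies at order $\sqrt m$ blocks. The upper bound uses a new payoff matrix that admits doubly robust estimation. In contrast, any rule that sees only NashEval's mean-aggregated payoff has worst-case exploitability at least $(1-m/K-r/m)/28$.

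## 1 Introduction

Equilibrium-based evaluation seeks a lottery over agents that no competitor beats by majority vote. Ma et al. [1] propose NashEval, which learns such lotteries as a function of the context. It accepts any feedback that is an ordered partition of a menu, and its exploitability depends on nuisance errors only at higher order.

These guarantees concern a game in which agents in the same block are tied. As Ma et al. note, a shared block can also mean *censoring*: the voter has a preference that the format does not ask for. The censored game then differs from the majority game that motivates the method. Here, we ask **how well any learner can play the majority game from censored feedback**.

Counting comparisons suggests a pessimistic answer. With $r\ll m$ blocks, almost all comparisons between neighbors in a menu are hidden, and two similar agents may be neighbors for every voter. Nevertheless, when $K\ge2m$, the error becomes exponentially small in $r^2/m$ once $\sqrt m\ll r\ll m$, provided that the blocks are placed and weighted correctly.

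Our main **contributions** are: **(i)** For every fixed format and every $K>m$, we characterize the irreducible exploitability up to a universal constant (Theorem 1). **(ii)** For the best format with $r=o(m)$ blocks, we find the threshold and, above it, the sharp constant in the exponent (Theorem 2). **(iii)** We show that the mean aggregator of [1] retains a constant worst-case error when $r=o(m)$ and $m=o(K)$, and we give a replacement that keeps double robustness (Propositions 1 and 3).

## 2 Related work

**Equilibrium learning:** Maximal lotteries [2], or von Neumann winners [3], are the standard solution concept for intransitive preferences. Recent fast rates for regularized games [4, 5] assume noisy observations of the payoffs that define the target. Ma et al. [1] allow general ordered partitions, but define the target through the observed verdicts. Their bounds therefore contain no term for censoring, and our results do not contradict them.

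**Voting with incomplete rankings:** Positional outcomes on different subsets can be unrelated [6], and winner probabilities at different menu sizes carry different information [7]. Thus, it is not new that winner-only feedback can fail to determine majority margins. The closest work technically is by Halpern, Hossain, and Tucker-Foltz [8]. They use spans of hypergeometric weights to characterize the scoring rules computable from *full* rankings of small menus. Our hard instances adapt their construction, which inserts an adjacent pair into a random ranking with an orientation that depends on its location. We insert a cyclically oriented triple, which makes the lower bound match the upper bound.

**Learning from partial rankings:** Rank-breaking methods handle ordered partitions under parametric models such as Plackett–Luce [9]. For arbitrary populations, Chierichetti et al. [10] show that winners on menus of size up to order $\sqrt K$ approximately determine winners on larger menus. We go in the other direction, from large menus to pairs, and our threshold concerns the number of blocks.

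**Approximation theory:** Our problem reduces to approximating a constant by few hypergeometric kernels. For the analogous problem of approximation by finite Gaussian mixtures, Ma, Wu, and Yang [11] determine the required number of components up to constant factors. Our proofs use two classical ideas: the polynomial eigenfunctions of the beta-binomial model [12] and the exponential accuracy of the trapezoidal rule [13].

To our knowledge, neither the characterization in Theorem 1 nor the threshold and exponent in Theorem 2 were previously known.

## 3 Preliminaries

**Majority game:** A population $P$ is a distribution over strict rankings of the agents $\{1,\dots,K\}$. For a voter, let $\sigma_{jk}=1$ if $j\succ k$ and $\sigma_{jk}=-1$ if $k\succ j$. The majority matrix has entries $M_{jk}=\mathbb E_P[\sigma_{jk}]$ and zero diagonal.

**Exploitability:** For $\kappa\ge0$ and $\pi\in\Delta_K$, let
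$$G_\kappa(\pi;M)=\max_{q\in\Delta_K}\Big\{q^\top M\pi+\tfrac\kappa2\|\pi\|_2^2-\tfrac\kappa2\|q\|_2^2\Big\}.$$
This is the gap function of [1] with a quadratic regularizer. Unless stated otherwise, *exploitability* means $G_0(\pi;M)=\max_j(M\pi)_j$. Every skew-symmetric matrix $B$ has a $\kappa$-equilibrium, that is, a lottery $\pi$ with
$$\langle B\pi-\kappa\pi,\;q-\pi\rangle\le0\qquad\text{for all }q\in\Delta_K.\tag{1}$$

## 4 Agent evaluation from censored feedback

**Setting:** Throughout, $3\le m<K$. We write $n=m-2$ and $N=K-3$, so that $1\le n\le N$.

- *Menus:* A menu $S$ is a set of $m$ agents. A voter's ranking places them in positions $0,\dots,m-1$, counted from the bottom.
- *Formats:* Cut $t$ lies between positions $t$ and $t+1$. A format is a nonempty set of cuts $T\subseteq\{0,\dots,n\}$, and it has $r=|T|+1$ blocks. Winner-only feedback is $T=\{n\}$, and best–worst feedback is $T=\{0,n\}$.
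- *Reports:* The report $Y_S$ lists the blocks in order and hides the order within each block. Each report comes from an independently drawn voter.

**Definition 1 (Exploitability floor).** A *rule* $\Phi$ maps the laws of all reports $(Y_S)_{|S|=m}$ to a lottery. Write $\Phi_P$ for its output under population $P$. The floor of format $T$ is
$$F_\kappa(T)=\inf_\Phi\,\sup_P\;G_\kappa(\Phi_P;M_P).$$
We write $F^\star(K,m,r)$ for the minimum of $F_0(T)$ over formats with at most $r$ blocks.

**Contexts and finite samples:** In the contextual model of [1], each context $x$ has its own population, and a rule is applied context by context. Our lower bounds on the floor use two context-independent populations with identical report laws. They therefore also bound the worst-case expected exploitability of every randomized learner, at every sample size, even with adaptively chosen menus and known nuisance functions.

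## 5 Optimal equilibrium learning under censoring

**Overview:** We first show that averaging verdicts loses too much information (Section 5.1). We then construct a different payoff matrix (Section 5.2), show that it is optimal up to a constant (Section 5.3), and optimize the format (Section 5.4).

### 5.1 Why averaging verdicts is not enough

The verdict $Z^S_{jk}$ equals $1$, $-1$, or $0$ when the block of $j$ is above, below, or equal to the block of $k$. The mean aggregator of [1] defines $A_{jk}$ as the average of $\mathbb E Z^S_{jk}$ over all menus containing $j$ and $k$.

**Proposition 1 (Limit of the mean aggregator).** *For every format with $r$ blocks, every rule that depends on $P$ only through $A$ has worst-case exploitability at least $(1-m/K-r/m)/28$.*

*Proof.* See Appendix A.3.

In particular, this covers the equilibrium of $A$ under any regularizer.

### 5.2 The triangle payoff matrix

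Choose weights $c:\{0,\dots,n\}\to\mathbb R$ that vanish outside $T$. The *score* of an agent in a report is the sum of $c(t)$ over the cuts $t$ below it. Scores are observable.

For distinct agents $j,k,l$, let $Q(j,k\mid l)$ be the expected score of $j$ in a menu consisting of $j$, $k$, and $n$ *fillers*. The fillers are drawn uniformly without replacement from the $N$ agents outside $\{j,k,l\}$.

**Definition 2 (Triangle payoff matrix).** For each pair $\{j,k\}$, fix any third agent $l$. Set $B_{jj}=0$ and
$$\begin{aligned}B_{jk}={}&\big[Q(j,k\mid l)-Q(j,l\mid k)\big]+\big[Q(k,l\mid j)-Q(k,j\mid l)\big]\\&-\big[Q(l,j\mid k)-Q(l,k\mid j)\big].\end{aligned}\tag{2}$$

The matrix $B$ is skew-symmetric. To describe its error, let $H_i$ be the number of marked items in a uniform $n$-subset of $N$ items, of which $i$ are marked. Write $h_t(i)=\Pr(H_i=t)$, and define
$$\bar c(i)=\mathbb E\,c(H_i),\qquad \operatorname{err}(c)=\max_{0\le i\le N}|\bar c(i)-1|,\qquad \varepsilon(T)=\min_{\operatorname{supp}c\subseteq T}\operatorname{err}(c).$$
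Taking $c=0$ shows that $\varepsilon(T)\le1$. Computing $\varepsilon(T)$ is a linear program with $r$ variables and $2(K-2)$ constraints.

**Proposition 2 (Recovery of the margins).** *For every population, $\max_{j,k}|B_{jk}-M_{jk}|\le\operatorname{err}(c)$.*

*Proof.* Fix a voter. For $a\in\{j,k,l\}$, let $i_a$ be the number of the $N$ outside agents that the voter ranks below $a$.

If $H$ fillers lie below $j$, then the score of $j$ in a menu with $k$ is
$$\sum_{t<H}c(t)+\mathbf 1\{j\succ k\}\,c(H).$$
Here $H$ has the law of $H_{i_j}$ whether $j$ is paired with $k$ or with $l$. Thus, for this voter, the first bracket in (2) equals
$$\bar c(i_j)\big(\mathbf 1\{j\succ k\}-\mathbf 1\{j\succ l\}\big).$$
This is $\bar c(i_j)\sigma_{jk}$ if $j$ is the middle one of the three agents, and zero otherwise.

Likewise, the second bracket is $\bar c(i_k)\sigma_{jk}$ if $k$ is in the middle, and the third is $-\bar c(i_l)\sigma_{jk}$ if $l$ is in the middle. Each vanishes otherwise. Exactly one agent is in the middle, so
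$$B_{jk}=\mathbb E_P\big[\bar c(i_{\rm middle})\,\sigma_{jk}\big].$$
The claim follows. ∎

### 5.3 The floor of every format

**Theorem 1 (Characterization).** *For all $3\le m<K$ and every format $T$, with $\varepsilon=\varepsilon(T)$,*
$$\frac{\varepsilon}{14}\le F_0(T)\le\varepsilon.$$
*For $0<\kappa\le1/7$,*
$$\frac1{392}\min\Big\{\varepsilon,\frac{\varepsilon^2}{\kappa}\Big\}\le F_\kappa(T)\le\min\Big\{\varepsilon,\frac{K\varepsilon^2}{2\kappa}\Big\}.$$
*The upper bounds hold for any $\kappa$-equilibrium of the triangle payoff matrix with optimal weights. Moreover, $\varepsilon=0$ if and only if $r=m$.*

*Proof.* See Appendices A.1 and A.2.

The upper bound uses only the probability that a single agent lies above a single cut. The joint law of the blocks can therefore improve $F_0$ by at most a constant factor. For the same reason, the bounds also hold when several formats are each observed on every menu of size $m$, with $T$ the union of their cuts.

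### 5.4 Theoretical guarantees for the best format

**Theorem 2 (Sharp exponent).** *Let $L=r^2(1/m-1/K)$.*

*(i) If $2\le r\le m/8$, then $F^\star(K,m,r)\ge e^{-16L}/70$.*

*(ii) Along any sequence with $r/m\to0$ and $L\to\infty$,*
$$F^\star(K,m,r)=\exp\{-(2+o(1))L\}.$$
*This rate is attained by a triangle payoff matrix with nonnegative weights.*

*Proof.* See Appendix A.4 for the lower bounds and Appendix A.5 for the construction.

The constructed cuts have density roughly proportional to $1/\sqrt{t(n-t)}$. Blocks are thus small at both ends of the menu and large in the middle.

**Corollary 1 (Threshold).** *Along any sequence with $2\le r\le m/8$, we have $F^\star\to0$ if and only if $L\to\infty$. If also $K\ge2m$, this is equivalent to $r/\sqrt m\to\infty$.*

*Proof.* Necessity follows from (i). For sufficiency, apply (ii) with $r'=\lceil rL^{-1/4}\rceil$ blocks. Eventually $r'\le r$, and we have $r'/m\to0$ and $r'^2(1/m-1/K)\ge\sqrt L$. ∎

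The exponentially small floor does not require exponentially large weights, and it is compatible with orthogonal estimation.

**Proposition 3 (Estimation).** *Let $c\ge0$ be supported on $T$, with $\operatorname{err}(c)\le1$. Then all scores lie in $[0,2m]$, and the following hold.*

*(i) In a single context where the learner chooses the menus, $O(K^2m^2\zeta^{-2}\log(K/\beta))$ reports give exploitability at most $\operatorname{err}(c)+\zeta$ with probability at least $1-\beta$, for $\zeta,\beta\in(0,1)$.*

*(ii) In the contextual model, $B_{jk}(x)=\sum_S\mu^S(x)$, where $\mu^S(x)=\mathbb E[g^S(Y_S)\mid X=x]$ for known functions $g^S=g^S_{jk}$ with $\sum_S\|g^S\|_\infty\le12m$. Let $D^S$ indicate that menu $S$ is observed. Assume that $D^S$ is independent of $Y_S$ given $X$, with propensity $e^S(X)>0$. For fixed functions $\hat\mu^S$ and $\hat e^S>0$, the pseudo-outcome*
$$\Gamma=\sum_S\Big\{\hat\mu^S(X)+\frac{D^S}{\hat e^S(X)}\big(g^S(Y_S)-\hat\mu^S(X)\big)\Big\}$$
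*has conditional bias $\sum_S(1-e^S/\hat e^S)(\hat\mu^S-\mu^S)$ for $B_{jk}(X)$.*

*Proof.* See Appendix A.6.

Part (ii) is the usual doubly robust correction, as used in [1], applied to scores in place of verdicts.

## 6 Examples

**Winner-only and top-$k$ feedback.** We have $H_0=0$ and $H_N=n$. Hence $\varepsilon(T)=1$ whenever the bottom or the top cut is missing, and the floor is then at least $1/14$. This covers winner-only feedback on all triples of five agents, a design simulated in [1]. It also covers a ranked list that leaves only the last two agents unordered.

**Best–worst feedback.** Let $m=4$ and $T=\{0,2\}$, and let $K$ be odd. By symmetry and convexity, we may take $c(0)=c(2)$. The probability $\Pr(H_i\in T)$ has maximum $1$ and minimum $(N-2)/(2N-2)$. Balancing the two extremes gives $\varepsilon(T)=N/(3N-4)>1/3$. Each report reveals five of six comparisons, yet the floor exceeds $1/42$.

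**Conclusion.** For a fixed menu size and format, $\varepsilon(T)$ determines how far guarantees for censored games can be extended to the majority game. Our results are worst-case over populations. Parametric assumptions, linked reports from the same voter, or additional pairwise menus can remove the floor. We do not determine the sharp exponent when $r$ is proportional to $m$, and Proposition 1 concerns only the mean aggregator.

## A Proofs

**Notation and standard facts.** We write $\Delta f(t)=f(t+1)-f(t)$. Let $H'_i$ and $h'_t(i)$ be defined like $H_i$ and $h_t(i)$, with $n-1$ draws. Deleting one of $n$ draws at random gives
$$h'_t(i)=\tfrac{n-t}{n}\,h_t(i)+\tfrac{t+1}{n}\,h_{t+1}(i).\tag{3}$$
If $i$ is uniform on $\{0,\dots,N\}$, then $H_i$ is uniform on $\{0,\dots,n\}$ and $H'_i$ is uniform on $\{0,\dots,n-1\}$. To see this, mark the items by flipping a coin with uniformly distributed bias.

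We also use that every hypergeometric variable has the law of a sum of independent Bernoulli variables [14].

### A.1 Two hard populations

Call agents $1,2,3$ *special* and the other $N$ agents *ordinary*. Call the orders $1\succ2\succ3$, $2\succ3\succ1$, and $3\succ1\succ2$ *even*, and the other three *odd*.

Let $\lambda\in\mathbb R^{\{0,\dots,N\}}$ satisfy $\|\lambda\|_1=1$ and $\delta:=\frac17\sum_i\lambda_i>0$. For $\theta\in\{+,-\}$, the population $P^\theta$ draws a voter as follows.

- With probability $4/7$, put agents $1$ and $2$ on top in uniformly random order, followed by the others in a fixed order.
- With probability $3/7$, draw $i$ with probability $|\lambda_i|$ and rank the ordinary agents uniformly at random. Insert the special agents consecutively, above exactly $i$ ordinary agents. Give them a uniformly random even order if $\theta\lambda_i>0$, and a uniformly random odd order otherwise.

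**Lemma 1.** *Let $M^\pm$ be the majority matrices of $P^\pm$. For every $\pi\in\Delta_K$, the average of $G_\kappa(\pi;M^+)$ and $G_\kappa(\pi;M^-)$ is at least $\delta/2$ if $\kappa=0$. It is at least $\frac18\min\{\delta,\delta^2/\kappa\}$ if $0<\kappa\le1/7$.*

*Proof.* The mean of $\sigma_{12}$ is $1/3$ over even orders and $-1/3$ over odd orders. Hence $M^\pm_{12}=\pm\delta$. For $j\ge3$, both $M^\pm_{1j}$ and $M^\pm_{2j}$ are at least $\frac47-\frac37=\frac17\ge\delta$. Therefore
$$G_0(\pi;M^+)\ge\delta(1-\pi_1),\qquad G_0(\pi;M^-)\ge\delta(1-\pi_2),$$
which proves the first claim. Since $G_\kappa\ge G_0-\kappa/2$, it also proves the second claim for $\kappa\le\delta/2$.

Now let $\delta/2<\kappa\le1/7$. Put $z=\min\{1,\delta/\kappa\}$ and $\pi^\pm=(\frac{1\pm z}2,\frac{1\mp z}2,0,\dots,0)$. The vector $u=M^+\pi^+-\kappa\pi^+$ satisfies $u_1-u_2=\delta-\kappa z\ge0$, with equality if $\pi^+_2>0$. It also satisfies $u_1\ge-\kappa\ge-\frac17\ge u_j$ for $j\ge3$. Thus $\pi^+$ satisfies (1) for $M^+$, and likewise $\pi^-$ for $M^-$.

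Choosing $q=\pi^\pm$ in the definition of the gap and using (1) gives $G_\kappa(\pi;M^\pm)\ge\frac\kappa2\|\pi-\pi^\pm\|_2^2$. Since $\|\pi^+-\pi^-\|_2^2=2z^2$, the average is at least $\kappa z^2/4\ge\frac18\min\{\delta,\delta^2/\kappa\}$. ∎

### A.2 Proof of Theorem 1

**Upper bound.** Let $\pi$ be a $\kappa$-equilibrium of $B$. By skew-symmetry and (1), for every $q\in\Delta_K$,
$$\begin{aligned}q^\top M\pi+\tfrac\kappa2\big(\|\pi\|_2^2-\|q\|_2^2\big)&=\langle M\pi-\kappa\pi,q-\pi\rangle-\tfrac\kappa2\|q-\pi\|_2^2\\&\le\langle(M-B)\pi,q-\pi\rangle-\tfrac\kappa2\|q-\pi\|_2^2.\end{aligned}\tag{4}$$
The last inner product equals $q^\top(M-B)\pi$, which is at most $\varepsilon$ by Proposition 2. It is also at most $\sqrt K\varepsilon\|q-\pi\|_2$. For $\kappa>0$, completing the square gives the bound $K\varepsilon^2/(2\kappa)$.

**Lower bound.** Assume $\varepsilon>0$. By definition, $\varepsilon$ is the sup-norm distance from the constant function $1$ to the span of $\{h_t:t\in T\}$. Linear programming duality gives a vector $\lambda$ with
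$$\|\lambda\|_1=1,\qquad\sum_i\lambda_i=\varepsilon,\qquad\sum_i\lambda_ih_t(i)=0\quad(t\in T).\tag{5}$$
By Lemma 1 with $\delta=\varepsilon/7$, it suffices to show that each $Y_S$ has the same law under $P^+$ and $P^-$.

*At most one special agent in $S$.* The ranking of $S$ does not depend on the order within the triple, so the laws agree.

*Two special agents in $S$.* Given $i$, they occupy positions $t,t+1$ with probability $h_t(i)$. The relative order of the ordinary members is uniform and independent of $t$. Let $R_t^{\rm even}$ and $R_t^{\rm odd}$ be the report laws given $t$ and the parity. These do not depend on $i$, so the two laws of $Y_S$ differ by
$$\frac37\sum_t\Big(\sum_i\lambda_ih_t(i)\Big)\big(R_t^{\rm even}-R_t^{\rm odd}\big).\tag{6}$$
For $t\in T$, the coefficient vanishes by (5). For $t\notin T$, the two agents share a block, so $R_t^{\rm even}=R_t^{\rm odd}$.

*Three special agents in $S$.* They occupy positions $t,t+1,t+2$ with probability $h'_t(i)$, and (6) holds with $h'$ in place of $h$. If both $t$ and $t+1$ are in $T$, the coefficient vanishes by (3) and (5). Otherwise, two of the three positions share a block. Swapping their occupants is a bijection between even and odd orders that preserves the report. Hence $R_t^{\rm even}=R_t^{\rm odd}$.

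**Exact recovery.** For $0\le i\le n$, we have $H_i\le i$ and $h_i(i)>0$. The map $c\mapsto(\bar c(0),\dots,\bar c(n))$ is therefore triangular and injective. Thus $\bar c\equiv1$ if and only if $c\equiv1$, which requires every cut. ∎

### A.3 Proof of Proposition 1

We may assume $\omega:=1-m/K-r/m>0$. We choose $\lambda$ so that $P^+$ and $P^-$ have the same matrix $A$.

The entry $A_{jk}$ depends only on the joint law of the ranks of $j$ and $k$ among all $K$ agents. Under either parity, each special agent has a uniform position within the triple. Hence $A_{jk}$ does not depend on $\theta$ unless both agents are special.

Consider the pair $(1,2)$, and condition on $i$ and on even parity. A uniform menu containing this pair contains agent $3$ with probability $\tau=(m-2)/(K-2)\le m/K$.

If it does not, the mean verdict is $\frac13\Pr(H_i\in T)$. If it does and the triple starts at position $t$, the three even orders give verdicts
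$$\mathbf 1\{t+1\in T\},\qquad-\mathbf 1\{t\in T\text{ or }t+1\in T\},\qquad\mathbf 1\{t\in T\}.$$
These sum to $\mathbf 1\{t,t+1\in T\}$. The mean verdict is thus $y(i)/3$, where
$$y(i)=(1-\tau)\Pr(H_i\in T)+\tau\Pr(H'_i\in T,\ H'_i+1\in T)\in[0,1].$$
Odd parity reverses the sign, and the pairs $(2,3)$ and $(3,1)$ behave identically. So the two matrices agree whenever $\sum_i\lambda_iy(i)=0$.

If $0\notin T$, then $y(0)=0$, and we take $\lambda$ to be the unit mass at $0$. Otherwise $y(0)\ge1-m/K$, while the average of $y$ over $i$ is at most
$$(1-\tau)\frac{r-1}{m-1}+\tau\frac{r-2}{m-2}\le\frac rm.$$
Choose $i$ with $y(i)\le r/m$, so that $i\ne0$. Set
$$\lambda_i=\frac{y(0)}{y(0)+y(i)},\qquad\lambda_0=-\frac{y(i)}{y(0)+y(i)},$$
with all other entries zero. In both cases the entries of $\lambda$ sum to at least $\omega/2$. Lemma 1 gives the bound $\omega/28$. ∎

### A.4 Lower bounds in Theorem 2

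We build a nonnegative polynomial that vanishes on $T$ and pull it back to a dual vector $\lambda$.

Flip a coin whose bias is drawn from $\mathrm{Beta}(\frac12,\frac12)$, and let $J_\ell$ count the heads in the first $\ell$ flips. The law of $J_\ell$ is
$$w_\ell(t)=\alpha_t\alpha_{\ell-t},\qquad\alpha_t=4^{-t}\binom{2t}{t}.$$
The sequence $(J_\ell)$ is Markov, and $J_n$ given $J_N=i$ has the law of $H_i$. We write $\|f\|_{(\ell)}^2=\mathbb E f(J_\ell)^2$.

**Lemma 2.** *Let $U_\ell f(t)=\mathbb E[f(J_\ell)\mid J_{\ell-1}=t]$. For $d<\ell$, the operator $U_\ell$ is a bijection on polynomials of degree at most $d$. On these polynomials,*
$$\|U_\ell f\|^2_{(\ell-1)}\ge(1-d^2/\ell^2)\,\|f\|^2_{(\ell)}.$$

*Proof.* The operator and its adjoint are
$$U_\ell f(t)=f(t)+\frac{t+1/2}{\ell}\Delta f(t),\qquad U_\ell^*g(t)=g(t)-\frac t\ell\Delta g(t-1).$$
In degree $e<\ell$, they multiply the leading coefficient by $1+e/\ell$ and $1-e/\ell$, respectively. Both preserve degrees, so by adjointness each maps orthogonal polynomials to multiples of orthogonal polynomials. Thus $U_\ell^*U_\ell$ has eigenvalue $1-e^2/\ell^2$ on the orthogonal polynomial of degree $e$. ∎

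**Lemma 3.** *If $p$ has degree at most $d<n$, then $p(t)^2\le12(d+1)\|p\|^2_{(n)}$ for all $t\in\{0,\dots,n\}$.*

*Proof.* Normalize $\|p\|_{(n)}=1$. Put $a_t=w_{n-1}(t)(t+\frac12)(n-t-\frac12)$ for $0\le t<n$. By Lemma 2,
$$\sum_ta_t(\Delta p(t))^2=n^2\,\mathbb E\operatorname{Var}\big(p(J_n)\mid J_{n-1}\big)=n^2\big(1-\|U_np\|^2_{(n-1)}\big)\le d^2.$$

The recursion $\alpha_{t+1}=\alpha_t(2t+1)/(2t+2)$ shows that $(4t+1)\alpha_t^2$ is increasing. Hence $(t+\frac12)\alpha_t^2\ge\frac14$, and so $1/a_t\le16w_{n-1}(t)$. The same recursion gives $w_{n-1}(t)\le2\min\{w_n(t),w_n(t+1)\}$. Therefore
$$\sum_t\frac{(p(t)+p(t+1))^2}{a_t}\le128.$$
By Cauchy–Schwarz, $\sum_t|p(t+1)^2-p(t)^2|\le\sqrt{128}\,d\le12d$. Since $\min_tp(t)^2\le1$, the claim follows. ∎

**The dual vector.** Adding cuts cannot increase $\varepsilon(T)$, so assume $|T|=r-1$. Fix $\eta\in(0,1]$, and put $s=\lceil\eta r\rceil$ and $d=r-2+s$. Then $d+1\le(1+\eta)r$. If $r\le m/8$, we also have $2d\le n$.

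The polynomials of degree at most $d$ that vanish on $T$ form a space of dimension $s$. Take an orthonormal basis $p_1,\dots,p_s$ in $L^2(w_n)$, and set $\psi=\sum_ap_a^2$. Then $\psi$ vanishes on $T$ and $\mathbb E\psi(J_n)=s$.

The value $\psi(t)$ is the maximum of $p(t)^2$ over unit-norm polynomials in this space. Lemma 3 gives $0\le\psi\le12(d+1)$ on $\{0,\dots,n\}$, and hence $\|\psi\|^2_{(n)}\le12(d+1)s$.

Applying Lemma 2 repeatedly yields a polynomial $f$ with $\mathbb E[f(J_N)\mid J_n=t]=\psi(t)$ and
$$\|f\|_{(N)}\le\|\psi\|_{(n)}/\rho,\qquad\rho^2=\prod_{\ell=n+1}^N\Big(1-\frac{4d^2}{\ell^2}\Big).$$
Set $\lambda_i=w_N(i)f(i)$. Then $\sum_i\lambda_ih_t(i)=w_n(t)\psi(t)=0$ for $t\in T$. Also, $\sum_i\lambda_i=s$ and $\|\lambda\|_1\le\|f\|_{(N)}$. For every $c$ supported on $T$,
$$s=\sum_i\lambda_i\big(1-\bar c(i)\big)\le\|\lambda\|_1\operatorname{err}(c).$$
Consequently,
$$\varepsilon(T)\ge\rho\sqrt{\frac{s}{12(d+1)}}\ge\sqrt{\frac\eta{24}}\;\prod_{\ell=n+1}^N\Big(1-\frac{4(1+\eta)^2r^2}{\ell^2}\Big)^{1/2}.\tag{7}$$
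To evaluate this bound, we use
$$\sum_{\ell=n+1}^N\frac{r^2}{\ell^2}\le r^2\Big(\frac1n-\frac1N\Big)\le\frac{mK}{(m-2)(K-3)}\,L.\tag{8}$$

**Part (i).** Take $\eta=1$. Since $m\ge16$ and $K\ge17$, the right side of (8) is at most $1.39L$. Each $x=16r^2/\ell^2$ is at most $0.285$, so $1-x\ge e^{-1.4x}$. Thus $\varepsilon(T)\ge e^{-16L}/\sqrt{24}$. Theorem 1 gives the claim.

**Lower bound in part (ii).** When $r/m\to0$, all factors in (7) tend uniformly to $1$. Then (7), (8), and Theorem 1 give
$$\log(1/F^\star)\le\big(2(1+\eta)^2+o(1)\big)L+O_\eta(1).$$
Divide by $L\to\infty$, and then let $\eta\downarrow0$. ∎

### A.5 Upper bound in Theorem 2

We join arithmetic progressions of cuts by a smooth partition of unity. The next lemma controls one progression.

**Lemma 4.** *Let $H$ be a finite sum of independent Bernoulli variables with variance $V>0$. Let $\nu,s\ge2$ be integers, and let $\chi:\mathbb Z\to\mathbb R$ satisfy $\|\Delta^j\chi\|_\infty\le\beta^j$ for $0\le j\le\nu$. Then*
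$$\Big|\mathbb E\big[\chi(H)\,(s\mathbf 1\{H\in s\mathbb Z\}-1)\big]\Big|\le12\nu\left(\frac{\beta+\sqrt{\nu/(eV)}}{2\sin(\pi/s)}\right)^{\nu}.$$

*Proof.* Let $p$ be the mass function of $H$. With $y=2|\sin(\xi/2)|$, its characteristic function has modulus at most $e^{-Vy^2/2}$.

Let $j\ge1$. We use Fourier inversion, the bound $ye^{-Vy^2/(2j)}\le\sqrt{j/(eV)}$, and $y\ge2|\xi|/\pi$ on $[-\pi,\pi]$. These give
$$\|\Delta^{j-1}p\|_\infty\le\Big(\frac j{eV}\Big)^{(j-1)/2}\frac1{2\pi}\int_{-\pi}^\pi e^{-Vy^2/(2j)}\,d\xi\le\sqrt{\frac{\pi e}8}\Big(\frac j{eV}\Big)^{j/2}.$$

Up to a shift, the generating function of $\Delta^jp$ is $(1-z)^j$ times linear factors with nonnegative coefficients. Multiplication by such a factor does not increase the number of sign changes in the coefficients. Hence $\Delta^jp$ has at most $j$ sign changes. Telescoping over its runs of constant sign gives
$$\|\Delta^jp\|_1\le2j\|\Delta^{j-1}p\|_\infty\le3\nu\Big(\frac\nu{eV}\Big)^{j/2}\qquad(1\le j\le\nu).$$
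The final bound also holds for $j=0$. The discrete Leibniz rule now yields
$$\|\Delta^\nu(\chi p)\|_1\le3\nu\big(\beta+\sqrt{\nu/(eV)}\big)^\nu.$$

Finally, $s\mathbf 1\{t\in s\mathbb Z\}-1=\sum_{a=1}^{s-1}e^{2\pi\mathrm iat/s}$. After $\nu$ summations by parts, frequency $a$ contributes at most $\|\Delta^\nu(\chi p)\|_1/(2\sin(\pi a/s))^\nu$. The identity $\sum_{a=1}^{s-1}\sin^{-2}(\pi a/s)=(s^2-1)/3$ gives
$$\sum_{a=1}^{s-1}\Big(\frac{\sin(\pi/s)}{\sin(\pi a/s)}\Big)^\nu\le\frac{\pi^2}3<4,$$
which completes the proof. ∎

**Parameters.** Assume $r/m\to0$ and $L\to\infty$. Since $L\le\min\{m,K-m\}$, both $m$ and $K-m$ diverge. Put $\gamma=(N-n)/(N-1)\in(0,1]$. Then $\gamma r^2/n=(1+o(1))L$.

Define $v(x)=\gamma x(n-x)/n$ on $[0,n]$, and $v(x)=0$ elsewhere. This function is 1-Lipschitz, is concave on $[0,n]$, and satisfies $\operatorname{Var}H_i=v(\mathbb EH_i)$.

Fix a small $\eta\in(0,1/10]$. Constants in $O(\cdot)$ are universal, while those in $O_\eta(\cdot)$ may depend on $\eta$. For $\ell\ge0$, set
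$$\nu=\Big\lfloor\frac{4\gamma r^2}{(1+2\eta)^2n}\Big\rfloor,\qquad V_\ell=\nu\eta^{-6}(1+\eta)^\ell,\qquad b_\ell=\sqrt{V_\ell/\nu},\qquad s_\ell=\lfloor2\pi b_\ell\rfloor.$$
Note that $\nu\to\infty$ and $b_\ell\ge\eta^{-3}$.

**Partition of unity.** Let $W_\ell$ be a sum of $\nu$ independent uniform variables on $\{0,\dots,\lceil b_\ell/\eta\rceil-1\}$. Then
$$0\le W_\ell\le R_\ell:=\nu b_\ell/\eta\le\eta^2V_\ell.$$
Define $\Theta_\ell(t)=\Pr\big(v(t+W_\ell)\ge V_\ell\big)$. It equals $0$ if $v(t)<(1-\eta^2)V_\ell$, and $1$ if $v(t)\ge(1+\eta^2)V_\ell$. Since $(1-\eta^2)(1+\eta)\ge1+\eta^2$, we have $\Theta_\ell\ge\Theta_{\ell+1}$.

The functions $\chi_{-1}=1-\Theta_0$ and $\chi_\ell=\Theta_\ell-\Theta_{\ell+1}$ are therefore nonnegative and sum to $1$. For $\ell\ge0$,
$$\chi_\ell(t)>0\ \Longrightarrow\ (1+\eta)^{-1}V_\ell\le v(t)\le(1+\eta)^2V_\ell.\tag{9}$$

Averaging over $u$ consecutive integers and then applying $\Delta$ multiplies the sup norm by at most $2/u$. Applied to $\mathbf 1\{v\ge V_\ell\}-\frac12$, this gives $\|\Delta^j\Theta_\ell\|_\infty\le\frac12(2\eta/b_\ell)^j$ for $1\le j\le\nu$. Hence
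$$\|\Delta^j\chi_\ell\|_\infty\le(2\eta/b_\ell)^j\qquad(0\le j\le\nu,\ \ell\ge0).\tag{10}$$

We define the nonnegative weights
$$c(t)=\chi_{-1}(t)+\sum_{\ell\ge0}\chi_\ell(t)\,s_\ell\mathbf 1\{t\in s_\ell\mathbb Z\},\qquad0\le t\le n,$$
and let $T$ be their support.

**Number of cuts.** If $\chi_{-1}(t)>0$, then $\gamma\min\{t,n-t\}/2\le v(t)<2V_0$. This accounts for $O_\eta(\nu/\gamma)=O_\eta(r^2/n)=o(r)$ cuts.

For $\ell\ge0$, the set $I_\ell=\{x\in\mathbb R:V_\ell\le v(x)<V_{\ell+1}\}$ consists of at most two intervals. If $\chi_\ell(t)>0$, then $[t,t+R_{\ell+1}]$ contains a point with $v\ge V_\ell$ and a point with $v<V_{\ell+1}$. By continuity, it meets $I_\ell$. Level $\ell$ therefore uses at most
$$\frac{|I_\ell|+2R_{\ell+1}}{s_\ell}+2=\frac{|I_\ell|}{s_\ell}+O(\nu/\eta)$$
cuts, and none if $I_\ell$ is empty.

Since $v\le\gamma n/4$, only $O_\eta(\log(n/r))$ levels are nonempty. The terms $O(\nu/\eta)$ thus sum to $O_\eta((r^2/n)\log(n/r))=o(r)$.

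On $I_\ell$, we have $1/s_\ell\le\frac{1+\eta}{2\pi}\sqrt{\nu/v(x)}$. Hence
$$\sum_{\ell\ge0}\frac{|I_\ell|}{s_\ell}\le\frac{1+\eta}{2\pi}\int_0^n\sqrt{\frac\nu{v(x)}}\,dx=\frac{1+\eta}2\sqrt{\frac{\nu n}\gamma}\le\frac{1+\eta}{1+2\eta}\,r.$$
It follows that eventually $|T|\le r-1$.

**Approximation error.** Fix $i$. Write $H=H_i$, $\mu=\mathbb EH$, $V=v(\mu)$, and $V_*=\max\{V,V_0\}$. Then
$$\bar c(i)-1=\sum_{\ell\ge0}\mathbb E\big[\chi_\ell(H)\,(s_\ell\mathbf 1\{H\in s_\ell\mathbb Z\}-1)\big].$$
Call level $\ell$ *near* if $\chi_\ell(t)>0$ for some $t$ with $|t-\mu|\le\eta V_*$, and *far* otherwise.

*Near levels.* For such a $t$, we have $|V-v(t)|\le\eta\max\{V,V_\ell\}$. Together with (9), this gives
$$1-2\eta\le V/V_\ell\le(1+\eta)^2/(1-\eta).$$
So there are $O(1)$ near levels. For each of them, both $\sqrt{\nu/V}$ and $2\sin(\pi/s_\ell)$ equal $(1+O(\eta))/b_\ell$. By Lemma 4 and (10), their total contribution has absolute value at most
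$$O(\nu)\big(e^{-1/2}+O(\eta)\big)^\nu.$$

*Far levels.* These contribute only when $|H-\mu|>\eta V_*$. By (9), $\sum_{\ell\ge0}\chi_\ell(t)s_\ell\le7\sqrt{v(t)}$. Concavity gives $\mathbb Ev(H)\le V$. Bernstein's inequality gives
$$\Pr(|H-\mu|>\eta V_*)\le2e^{-\eta^2V_*/3}.$$
By Cauchy–Schwarz, the far levels contribute at most $10\sqrt{V_*}\,e^{-\eta^2V_*/6}$ in absolute value. This is $O_\eta(e^{-\nu})$, because $\eta^2V_*\ge\nu\eta^{-4}\ge10^4\nu$.

Both bounds are uniform in $i$. Since $\nu=(4+o(1))L/(1+2\eta)^2$, we obtain
$$F^\star\le\operatorname{err}(c)\le\exp\{-(2-O(\eta)-o(1))L\}.$$
Letting $\eta\downarrow0$ completes the proof. ∎

### A.6 Proof of Proposition 3

Averaging $\bar c(i)\le2$ over uniform $i$ gives $\sum_tc(t)\le2(n+1)\le2m$. This bounds the scores.

For (i), estimate each of the $O(K^2)$ expectations in (2) to accuracy $\zeta/6$, using random fillers and fresh voters. Hoeffding's inequality and a union bound give the stated number of reports. The resulting skew-symmetric matrix is entrywise within $\operatorname{err}(c)+\zeta$ of $M$. Apply (4) with $\kappa=0$ to its equilibrium.

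For (ii), each of the six terms in (2) is an average, over menus, of an expected score. Collecting terms by menu gives the functions $g^S$ and the bound $12m$. Conditional independence gives
$$\mathbb E[\Gamma\mid X]=\sum_S\Big\{\hat\mu^S+\frac{e^S}{\hat e^S}(\mu^S-\hat\mu^S)\Big\}.$$
Subtracting $\sum_S\mu^S$ yields the stated bias. ∎
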